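# Lower Bounds for Stochastic Cubic Newton with Momentum: Saddles, Batch Sizes and a Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Chayti, Doikov and Jaggi (2025) proposed Stochastic Cubic Newton with momentum as a method that reaches second-order stationary points with one sample per iteration. We show that it need not reach them. With their parameters, and started on the stable plane of a strict saddle of a fixed three-dimensional problem, its output converges to that saddle. No other constant parameters help in the worst case. For functions with $L$-Lipschitz Hessian and initial gap $F_0$, given exact Hessians, a dimension-free guarantee of gradient norm $\varepsilon$ and curvature at least $-\gamma$ requires gradient batches of size $\Theta\big(1+\sqrt L\sigma_g^2/(\gamma\varepsilon^{3/2})\big)$, whenever $\sqrt{L\varepsilon}\le\gamma\le(L^2F_0/16)^{1/3}$. At $\gamma=\sqrt{L\varepsilon}$, this is the batch size needed without momentum. For constant parameters and a large enough gap, we also match all three terms of their gradient-norm complexity, up to a logarithmic factor. The hard instances have dimension logarithmic in the number of iterations. As in their analysis, the Lipschitz constant of the gradient is unrestricted. Finally, we prove that a damped cubic step does reach second-order stationarity with single samples, in $O(\varepsilon^{-7/2})$ iterations.

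## 1 Introduction

### 1.1 Motivation

Consider minimizing a non-convex function $f(x)=\mathbb E_\xi f_\xi(x)$ on $\mathbb R^d$ from sampled gradients and Hessians. With exact derivatives, the Cubic Newton method of Nesterov and Polyak (2006) makes the gradient small and also leaves strict saddles, even when it starts exactly on one. With sampled gradients of variance $\sigma_g^2$, its guarantee stops at an error floor of order $\sigma_g^{3/2}$. The usual remedy is a large batch.

Chayti, Doikov and Jaggi (2025), henceforth CDJ, replace batches by momentum. We call their method SCNM. They bound the measure

$$\mu_M(x)=\max\Big\{\|\nabla f(x)\|^{3/2},\ \frac{-\lambda_{\min}(\nabla^2f(x))^3}{M^{3/2}}\Big\}$$

by $O(T^{-3/7})$ after $T$ single-sample iterations, and they interpret this as convergence to a second-order stationary point.

However, $M$ is also the regularization parameter of the method, and it is chosen of order $T^{8/7}$. The resulting curvature guarantee is only $\lambda_{\min}\ge-O(T^{3/7})$, which weakens as $T$ grows. This could be a loss in the proof, a poor choice of parameters, or a property of the algorithm.

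> *What can Cubic Newton with momentum guarantee under the best choice of its constant parameters?*

| Method and goal | Order of the cost | Status |
|---|---|---|
| SCNM: gradient batch size for $(\varepsilon,\gamma)$-stationarity, exact Hessians | $1+\frac{L^{1/2}\sigma_g^2}{\gamma\varepsilon^{3/2}}$ | Necessary and sufficient (Theorem 3.6) |
| SCNM: single-sample iterations for gradient norm $\varepsilon$ | $F_0\big(\frac{L^{1/2}}{\varepsilon^{3/2}}+\frac{L^{1/4}\sigma_h^{1/2}}{\varepsilon^{7/4}}+\frac{L^{1/2}\sigma_g^2}{\varepsilon^{7/2}}\big)$ | Necessary (Theorem 3.8), sufficient by CDJ |
| Damped SCNM: single-sample iterations for $(\varepsilon,\sqrt{L\varepsilon})$-stationarity | $F_0\big(\frac{L^{1/2}}{\varepsilon^{3/2}}+\frac{\sigma_h^2}{L^{1/2}\varepsilon^{5/2}}+\frac{L^{1/2}\sigma_g^2}{\varepsilon^{7/2}}\big)$ | Sufficient (Theorem 3.9) |

*Table 1. Results for constant parameters and a sufficiently large initial gap $F_0$. The Hessian noise level is $\sigma_h$, and logarithmic factors multiplying it are omitted.*

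### 1.2 Contributions

A cubic step is forced to use a curvature of $-\gamma$ only when $M\|g_t\|\lesssim\gamma^2$, where $g_t$ is the gradient estimate. Momentum reduces the noise in $g_t$, but it introduces a bias that must be controlled by increasing $M$. We prove that $M$ has to grow faster than the noise shrinks. Our results are as follows.

- We give a fixed problem in $\mathbb R^3$ on which SCNM, with the parameters of CDJ, converges to a strict saddle from any point of its stable plane.
- We determine the batch size that SCNM with constant parameters needs for a dimension-free second-order guarantee. In the standard measure $\mu_L$, the floor $\sigma_g^{3/2}$ survives every such tuning, provided $F_0\ge\sigma_g^{3/2}/\sqrt L$.
- We show that no constant tuning improves any of the three terms in the gradient-norm rate of CDJ, provided $F_0\gtrsim\varepsilon^{3/2}/\sqrt L$. The $\varepsilon^{-7/2}$ term is necessary even with exact Hessians.
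- We show that the same estimators give true second-order convergence with single samples once the cubic step is damped.

The lower bounds concern this algorithm, and are not oracle lower bounds. They do not contradict the inequalities of CDJ, which supply the matching upper bounds.

### 1.3 Related work

**Stochastic second-order methods.** Tripuraneni et al. (2018) reach second-order stationarity at cost $\tilde O(\varepsilon^{-7/2})$ using large batches. Chayti et al. (2024) give the error floor for fixed batches. Arjevani et al. (2020) obtain $O(\varepsilon^{-3})$ by using Hessians for variance reduction. Yang et al. (2025) combine Hessian momentum with gradients of controlled accuracy, and Chen et al. (2026) study second-order stationarity with sample reuse.

**Lower bounds.** For fixed noise levels, Arjevani et al. (2020) prove $\Omega(\varepsilon^{-3})$ for second-order methods and $\Omega(\varepsilon^{-7/2})$ for methods without Hessians. The $\Omega(\varepsilon^{-7/4})$ bounds of Zhou (2026) and Zhang et al. (2026) also concern methods without Hessians. None of these determines the rate of SCNM. Closest in spirit are the algorithm-specific bounds of Cartis et al. (2010) for deterministic cubic regularization and of Drori and Shamir (2020) for SGD. Ziyin et al. (2022) show, by a different mechanism, that SGD can converge to local maxima.

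**Momentum.** The gradient estimator in SCNM is the implicit transport of Arnold et al. (2019), analyzed for non-convex problems by Cutkosky and Mehta (2020). Its exactness on quadratics, which we use, comes from those works. Combining averaged gradients with a short move toward a model minimizer goes back to Ruszczyński (1987); see also Ghadimi et al. (2020). Our damped step applies that idea to the cubic model. Its potential function is an analogue of the forward–backward envelope of Patrinos and Bemporad (2013).

## 2 Preliminaries

**Notation.** Norms are Euclidean or spectral. The letters $c,C$ denote positive absolute constants that may change between occurrences. A point $x$ is *$(\varepsilon,\gamma)$-stationary* if $\|\nabla f(x)\|\le\varepsilon$ and $\nabla^2f(x)\succeq-\gamma I$.

**Assumption 2.1.** The Hessian of $f$ is $L$-Lipschitz, and $f(x_0)-\inf f\le F_0$. Gradient and Hessian samples are unbiased and use fresh randomness at each iteration. The gradient error has second moment at most $\sigma_g^2$. The Hessian error has norm at most $\sigma_h$ almost surely.

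These are the assumptions of CDJ, with their two Hessian noise constants set equal. A *problem* is a function and an oracle satisfying Assumption 2.1. It is *additive* if $f_\xi(x)=f(x)+\langle\xi,x\rangle$, in which case its Hessian samples are exact. We write $\tilde\sigma_h=\sigma_h\log(2d)$.

### 2.1 Cubic Newton with momentum

Fix $M>0$ and $\alpha,\beta\in(0,1]$. Let $\hat g$ and $\hat H$ denote means of fresh batches of sizes $b_g$ and $b_h$. SCNM starts from $y_0=x_0$, $g_0=\hat g(x_0)$ and $H_0=\hat H(x_0)$. For $t\ge1$ it sets

$$y_t=x_t+\tfrac{1-\alpha}{\alpha}(x_t-x_{t-1}),\qquad g_t=(1-\alpha)g_{t-1}+\alpha\hat g(y_t),\qquad H_t=(1-\beta)H_{t-1}+\beta\hat H(x_t).\tag{1}$$

The next iterate is $x_{t+1}=x_t+s_t$, where $s_t$ is any global minimizer of

$$\Omega_t(s)=\langle g_t,s\rangle+\tfrac12\langle H_ts,s\rangle+\tfrac M6\|s\|^3 .$$

By Cartis et al. (2011, Theorem 3.1), $s$ is a global minimizer if and only if

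$$(H_t+\lambda I)s=-g_t,\qquad H_t+\lambda I\succeq0,\qquad\lambda=\tfrac M2\|s\|.\tag{2}$$

The minimizer is unique if $H_t+\lambda I\succ0$.

### 2.2 The known guarantee

For single samples, $M\ge100L$, $\alpha\ge10\sqrt{L/M}$ and $\beta\ge46L/M$, Theorem 3.3 of CDJ gives

$$\frac1T\sum_{t=1}^T\mathbb E\mu_M(x_t)\le C\Big(\frac{\sqrt MF_0}{T}+\frac{\sigma_g^{3/2}}{\alpha T}+\frac{\sigma_h^3}{M^{3/2}\beta T}+\alpha^{3/4}\sigma_g^{3/2}+\frac{\beta^{3/2}\tilde\sigma_h^3}{M^{3/2}}\Big).\tag{3}$$

With gradient batches, $\sigma_g$ is replaced by $\sigma_g/\sqrt{b_g}$. The second and third terms are dominated by the first when

$$F_0\ge\sigma_g^{3/2}/\sqrt L+\tilde\sigma_h^3/L^2.\tag{4}$$

In that case, take $M=C(L+\tilde\sigma_h\sqrt{L/\varepsilon}+L\sigma_g^4/\varepsilon^4)$ and the smallest permitted $\alpha,\beta$. This gives the second row of Table 1.

## 3 Main theoretical analysis

Unless stated otherwise, $M,\alpha,\beta,b_g,b_h$ are arbitrary constants. They may depend on the horizon and the problem parameters, and they need not satisfy the conditions of (3). Fix $T\ge1$, $\delta\in(0,\frac12)$ and $d\ge C\log(T/\delta)$, and put

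$$\sigma=\frac{\sigma_g}{\sqrt{2b_g}},\qquad\tau=\frac{\sigma_h}{\sqrt{2b_h}},\qquad\bar M=\max\{M,L\}.$$

A property holds *throughout the run* if, with probability at least $1-\delta$, it holds at all of $x_0,\dots,x_T$. Bounds of this kind apply to any rule for selecting an iterate. All proofs are in the appendix.

### 3.1 Lower bounds on the momentum errors

The first two lemmas show that a small $M$ prevents the gradient from becoming small.

**Lemma 3.1 (gradient noise).** There is an additive problem on $\mathbb R^d$ on which, throughout the run,

$$\|\nabla f(x_t)\|\ge c_1\sigma\min\Big\{1,\ \sqrt\alpha+\frac{L}{M\alpha^{3/2}}\Big\}.$$

The term $\sqrt\alpha$ is the remaining variance. The other term is a bias: noise keeps the iterates moving, and (1) magnifies each move by $1/\alpha$. For $M\ge L$, the best $\alpha$ gives a floor of order $(L/M)^{1/4}\sigma$, as in (3).

**Lemma 3.2 (Hessian noise).** There is a problem on $\mathbb R^d$ with exact gradients and sampled Hessians on which, throughout the run,

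$$\|\nabla f(x_t)\|\ge c_2L\tau^2/\bar M^2 .$$

This floor does not depend on $\beta$. Spurious negative curvature produces steps of length $r\approx\sqrt\beta\,\tau/M$. The Hessian average lags by $1/\beta$ steps, which causes an error of order $Lr^2/\beta$.

The next two lemmas give the price of a large $M$.

**Lemma 3.3 (saddle).** Suppose $16\gamma^3\le L^2F_0$ and $M\sqrt\alpha\,\sigma\ge23\gamma^2$. There is an additive problem on $\mathbb R^d$ on which $\lambda_{\min}(\nabla^2f(x_t))=-2\gamma$ throughout the run.

**Lemma 3.4 (slope).** Suppose $F_0\sqrt L\ge C\varepsilon^{3/2}$. There is a noiseless problem on $\mathbb R^2$ with $\|\nabla f(x_t)\|>\varepsilon$ for all $t\le c_3F_0\sqrt{\bar M}\,\varepsilon^{-3/2}$.

### 3.2 Second-order stationarity

We begin with a fixed example, for which the parameters may also vary with time.

**Theorem 3.5.** On $\mathbb R^2\times\mathbb R$, let

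$$f_\xi(w,z)=\tfrac12\|w\|^2+\cos z+\langle\xi,w\rangle,\qquad\xi\sim\mathcal N(0,\tfrac12I_2),$$

so that $L=\sigma_g=1$. Run single-sample SCNM from a point of the plane $z=0$, with any deterministic parameters $M_t,\alpha_t,\beta_t$ and $\alpha_0:=1$. Then

$$\Pr(z_t\ne0\text{ for some }t\le T)\le16\sum_{t<T}(M_t\alpha_t)^{-2}.$$

For the parameters prescribed by CDJ, $M\asymp T^{8/7}$ and $\alpha\asymp T^{-4/7}$, this probability is $O(T^{-1/7})$. A uniformly drawn iterate then converges in probability to the strict saddle at the origin as $T\to\infty$.

The natural anytime schedule also fails. With $M_t=100(t+1)^{8/7}$ and $\alpha_t=(t+1)^{-4/7}$, the method stays in the plane forever with probability at least $0.98$.

Our main result covers all constant tunings.

**Theorem 3.6.** Let $\sqrt{L\varepsilon}\le\gamma\le(L^2F_0/16)^{1/3}$, and put

$$b^\star=\frac{\sqrt L\,\sigma_g^2}{\gamma\,\varepsilon^{3/2}}.$$

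1. Suppose $b_g\le cb^\star$. For all constant $M,\alpha,\beta$, every $T$ and every $d\ge C\log(T/\delta)$, there is an additive problem on $\mathbb R^d$ on which, with probability at least $1-\delta$, none of $x_0,\dots,x_T$ is $(\varepsilon,\gamma)$-stationary.
2. Suppose $b_g\ge Cb^\star$. There are $M,\alpha,\beta,T$, independent of $d$, such that on every problem with exact Hessians a uniformly drawn iterate among $x_1,\dots,x_T$ is $(\varepsilon,\gamma)$-stationary with probability at least $0.9$.

Below the threshold, failure can therefore last for a number of iterations exponential in the dimension. The upper limit on $\gamma$ is natural, since every point with $f(x)\le f(x_0)$ has curvature at least $-(\frac32L^2F_0)^{1/3}$.

**Corollary 3.7.** Suppose $F_0\ge\sigma_g^{3/2}/\sqrt L$. For all constant parameters, there is an additive problem on $\mathbb R^d$ on which, throughout the run,

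$$\mu_L(x_t)\ge c\,\sigma_g^{3/2}/b_g^{3/4}.$$

Setting $\alpha=\beta=1$ and $M=100L$ in (3) shows that this floor is already attained without momentum.

### 3.3 Gradient-norm rates

**Theorem 3.8.** Suppose $F_0\sqrt L\ge C\varepsilon^{3/2}$ and

$$T\le cF_0\Big(\frac{L^{1/2}}{\varepsilon^{3/2}}+\frac{L^{1/4}\sigma_h^{1/2}}{b_h^{1/4}\varepsilon^{7/4}}+\frac{L^{1/2}\sigma_g^2}{b_g\,\varepsilon^{7/2}}\Big).$$

For all constant $M,\alpha,\beta$ and every $d\ge C\log(T/\delta)$, there is a problem on $\mathbb R^d$ on which $\|\nabla f(x_t)\|>\varepsilon$ throughout the run. If the middle term is omitted, the problem can be taken additive.

For single samples and under (4), this matches the rate of CDJ up to the logarithm in $\tilde\sigma_h$. For every batch size, the number $b_gT$ of gradient samples must be $\Omega(F_0\sqrt L\sigma_g^2\varepsilon^{-7/2})$.

### 3.4 Extension to a damped step

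The obstruction arises because $M$ has two roles. It shortens the steps, and it sets the level of negative curvature that the model ignores. These roles can be separated.

**Damped SCNM.** Use (1) with single samples and $\beta=\alpha$. Let $s_t$ minimize $\Omega_t$ with $M=C_\star L$, for a large absolute constant $C_\star$. Set $x_{t+1}=x_t+\alpha s_t$. Return a uniformly drawn point among $y_1,\dots,y_T$.

The query point is now $y_{t+1}=x_t+s_t$. Equivalently, each iteration takes the step of SCNM with regularization $M/\alpha^2$ and with $H_t$ replaced by $H_t/\alpha$.

**Theorem 3.9.** Under Assumption 2.1, for all $\alpha\in(0,1]$ and $T\ge1$, damped SCNM satisfies

$$\frac1T\sum_{t=1}^T\mathbb E\mu_L(y_t)\le C\Big(\frac{\sqrt LF_0+\sigma_g^{3/2}+\tilde\sigma_h^3/L^{3/2}}{\alpha T}+\alpha^{3/4}\sigma_g^{3/2}+\frac{\alpha^{3/2}\tilde\sigma_h^3}{L^{3/2}}\Big).$$

The measure $\mu_L$ does not change with $T$. Under (4), choosing $\alpha=c\min\{1,\varepsilon^2/\sigma_g^2,L\varepsilon/\tilde\sigma_h^2\}$ and applying Markov's inequality gives the last row of Table 1, with success probability $0.9$.

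## 4 Discussion and Limitations

**Schedules.** Apart from Theorem 3.5, the lower bounds assume constant parameters and batch sizes, including the first batch. Some restriction is needed. An unrestricted schedule can imitate a batch by taking $\alpha_t=1,\frac12,\frac13,\dots$ while a very large $M_t$ holds the iterate nearly still.

**The saddle examples.** They start on an invariant subspace, and their noise vanishes in the unstable direction. Assumption 2.1 allows this, and both deterministic and large-batch Cubic Newton handle it. We make no claim about variants of SCNM that inject perturbations.

**The other examples.** They depend on the tuning and contain a very stiff quadratic term, so they do not settle the case of a prescribed gradient Lipschitz constant. Lemma 3.2 pairs full gradients with sampled Hessians. We do not prove the middle term of Theorem 3.8 when both samples must be derivatives of one random function. The absolute constants are not optimized.

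**The damped method.** It shows that the obstruction lies in the step rule. It does not match the $O(\varepsilon^{-3})$ sample complexity of Arjevani et al. (2020). Its dependence on $\sigma_h$ is also worse than that of the gradient-norm guarantee for SCNM.

## 5 Conclusion

For constant parameters and a large enough initial gap, the non-convex analysis of CDJ is tight up to a logarithm, including its weak control of curvature. SCNM makes the gradient small with single samples. At the usual second-order tolerance, however, it needs the same gradient batches as the method without momentum. Damping the cubic step removes this need.

## Appendix A. Preliminaries for the constructions

For a sequence $(a_t)$, define $\mathsf A_0[a]=a_0$ and $\mathsf A_t[a]=(1-\alpha)\mathsf A_{t-1}[a]+\alpha a_t$. Define $\mathsf B_t$ in the same way with $\beta$. By (1),

$$x_t=\mathsf A_t[y].\tag{5}$$

All constructions for Lemmas 3.1–3.4 start at $x_0=0$. Their dimension can be increased by adding noiseless coordinates on which $f$ does not depend, since a cubic step never moves in such coordinates.

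### A.1 Averages of the noise

Let $k=\lceil24\log(4(T+1)^2/\delta)\rceil$, and let $\zeta$ be uniform on $\{\pm k^{-1/2}\}^k$. For $\rho>0$ and a batch size $b$, put $n_t=\rho b^{-1/2}\sum_{i=1}^b\zeta_{t,i}$, using independent copies of $\zeta$.

For $\theta\in(0,1]$, let $q=1-\theta$ and $m=\lceil1/\theta\rceil$. Define $e_0=n_0$ and $e_t=qe_{t-1}+\theta n_t$. Then

$$\nu_t^2:=\mathbb E\|e_t\|^2=\rho^2\Big(q^{2t}+\frac{\theta}{2-\theta}(1-q^{2t})\Big).$$

Thus $\nu_t$ is nonincreasing and $\rho\sqrt{\theta/2}\le\nu_t\le\rho$. If $\theta\le\frac12$, then $\theta m\le\frac32$ and $q\ge4^{-\theta}$, so $q^{2m}\ge\frac1{64}$. Consequently,

$$\nu_t\ge\rho/64\qquad\text{if }\theta\ge\tfrac12\text{ or }t\le2m.\tag{6}$$

**Lemma A.1.** With probability at least $1-\delta$, the following hold for all $0\le j\le t\le T$:

$$\nu_t/2\le\|e_t\|\le2\nu_t,\qquad\qquad\operatorname{dist}(e_t,\mathbb Re_j)\ge\sqrt\theta\rho/4\quad\text{if }t-j\ge m.\tag{7}$$

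*Proof.* Let $X=\sum_i\omega_i\zeta_i$ with $\sum_i\omega_i^2=1$, and let $a$ be a fixed unit vector. The coordinates $Y$ of $\sqrt kX$ are independent and 1-sub-Gaussian, with $\mathbb EY^2=1$ and $\mathbb EY^4\le3$. Hence

$$\mathbb Ee^{-Y^2/6}\le1-\tfrac16+\tfrac1{24}\le e^{-1/8},\qquad\mathbb Ee^{Y^2/4}\le\sqrt2.$$

The inequalities of Markov and Hoeffding give

$$\Pr(\|X\|^2\le\tfrac12)\le e^{-k/24},\quad\Pr(\|X\|^2\ge4)\le(\sqrt2/e)^k,\quad\Pr(|\langle X,a\rangle|\ge\tfrac12)\le2e^{-k/8}.$$

So $\|X\|\le2$ and $\operatorname{dist}(X,\mathbb Ra)\ge\frac12$, except with probability at most $4e^{-k/24}$.

Apply this to each $e_t/\nu_t$. For $t-j\ge m$, also apply it to the normalization of $e_t-q^{t-j}e_j$, conditionally on $e_j$ and with $a$ parallel to $e_j$. That vector is independent of $e_j$, and its second moment is at least $\frac\theta2(1-e^{-2})\rho^2\ge\theta\rho^2/4$. A union bound over at most $(T+1)^2$ applications finishes the proof. ∎

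### A.2 Turning model error into a true gradient

A large estimation error does not by itself imply a large gradient. We convert one into the other by adding stiff coordinates $u$. In these coordinates the method drives its *predicted* gradient to zero, so the true gradient equals the prediction error. The motion in the other coordinates $p$ is almost unaffected.

Fix a smooth $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. We use two profiles:

$$\Phi(p)=\sin2\pi p\quad(p\in\mathbb R),\qquad\qquad\Phi(p)=\tfrac12\langle Jp,p\rangle\chi(\|p\|^2)\quad(J=J^\top,\ \|J\|\le1).$$

For both, the third derivative of $\sin(u_1)\Phi(p)$ has norm at most an absolute constant $C_0\ge2$. Put $\kappa=L/(2C_0)$. Given a base function $f^\circ$ and numbers $R,G,K>0$, define

$$\phi(p)=\kappa R^2\Phi(p/R),\qquad f_K(p,u)=f^\circ(p)+\tfrac K2\|u\|^2+Gu_1+R\sin(u_1/R)\,\phi(p).$$

Let the batch gradient errors $(n_t^p,n_t^u)$ and batch Hessian errors $N_t$ take finitely many values and not depend on the query point. Assume the block $N_t^{uu}$ is zero. The *base run* is SCNM on $f^\circ$ with errors $n_t^p$ and $N_t^{pp}$. Write $p_t,y_t,s_t$ for its iterates, query points and steps.

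**Lemma A.2.** Suppose $f^\circ$ has $(L/2)$-Lipschitz Hessian and initial gap at most $F_0/2$. Suppose each model in the base run has a unique minimizer. Let $\mathbf i$ be the first basis vector of the $u$-space, and put

$$\pi_t=\phi(p_{t+1})-\mathsf A_t[\phi(y)]-\langle\mathsf B_t[\nabla\phi(p)],s_t\rangle,\qquad D_t=\pi_t\mathbf i-\mathsf A_t[n^u]-\mathsf B_t[N^{up}]s_t .$$

For large enough $K$, the function $f_K$ has $L$-Lipschitz Hessian and initial gap at most $F_0$. On every sample path, SCNM on $f_K$ satisfies

$$\|\nabla f_K(x_0)\|\ge G,\qquad\|\nabla f_K(x_{t+1})\|\ge\|D_t\|/2\quad(t<T).$$

*Proof.* The last term of $f_K$ has third derivative bounded by $\kappa C_0=L/2$. Also $f_K(0)=f^\circ(0)$ and $f_K\ge f^\circ-(G+\sup|\phi|)^2/(2K)$. This proves the first claim. Since $\phi(0)=0$, we have $\partial_{u_1}f_K(0)=G$.

Fix a sample path, write $x_t=(p_t^K,u_t^K)$, and let $K\to\infty$. We show by induction that $p_t^K\to p_t$ and that $Ku_t^K$ stays bounded.

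Assume this up to time $t$. Then the query points converge to $(y_j,0)$ for $j\le t$. The blocks $g_t^p$ and $H_t^{pp}$ converge to those of the base run, and $H_t^{uu}=KI+o(1)$. Using (5),

$$g_t^u=Ku_t^K+(G+\mathsf A_t[\phi(y)])\mathbf i+\mathsf A_t[n^u]+o(1),\qquad H_t^{up}=\mathbf i\,\mathsf B_t[\nabla\phi(p)]^\top+\mathsf B_t[N^{up}]+o(1).$$

Let $s=(s^p,s^u)$ be any minimizer of $\Omega_t$. For some $B$ independent of $K$,

$$0\ge\Omega_t(s)\ge-B\|s\|-B\|s\|^2+\tfrac K2\|s^u\|^2+\tfrac M6\|s\|^3 .$$

So $s$ is bounded and $s^u\to0$. In the inequality $\Omega_t(s)\le\Omega_t((s',0))$, valid for every $s'$, drop the term $\frac K2\|s^u\|^2$ and pass to the limit. This shows that every limit point of $s^p$ minimizes the base model. By uniqueness, $s^p\to s_t$.

The $u$-block of (2) now gives $Ks^u=-g_t^u-H_t^{up}s_t+o(1)$. This is bounded, which completes the induction. It also gives

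$$\nabla_uf_K(x_{t+1})=Ku_t^K+Ks^u+(G+\phi(p_{t+1}))\mathbf i+o(1)\longrightarrow D_t .$$

There are finitely many sample paths and times, so one $K$ works for all of them. ∎

For the quadratic profile, we take $R$ larger than the norms of all base iterates and query points on all sample paths. Writing $Q(p)=\langle Jp,p\rangle$, we then have

$$\frac{\pi_t}{\kappa}=-\frac1{2\alpha}\sum_{j<t}(1-\alpha)^{t-j}Q(s_j)+\langle J(p_t-\mathsf B_t[p]),s_t\rangle+\frac12Q(s_t),\tag{8}$$

$$p_t-\mathsf B_t[p]=\sum_{j<t}(1-\beta)^{t-j}s_j.\tag{9}$$

To verify (8), put $V_t=\mathsf A_t[Q(y)]-Q(p_t)$. Substituting $y_t=p_{t-1}+s_{t-1}/\alpha$ gives $V_t=(1-\alpha)(V_{t-1}+Q(s_{t-1})/\alpha)$, with $V_0=0$. Now expand $Q(p_t+s_t)$. Identity (9) follows from $p_t-\mathsf B_t[p]=(1-\beta)(s_{t-1}+p_{t-1}-\mathsf B_{t-1}[p])$.

Finally, fix a smooth 1-periodic function $S$ with $S(v)=v$ on $[0,\frac12]$.

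## Appendix B. Proofs of the lower bounds

### B.1 Proof of Lemma 3.1

Assume $\sigma>0$, and put $\ell=(\sqrt\alpha\,\sigma/M)^{1/2}$ and $h=\alpha M\ell$. Apply Lemma A.2 with

$$p\in\mathbb R^k,\qquad u=(u_1,u')\in\mathbb R\times\mathbb R^k,\qquad f^\circ(p)=\tfrac h2\|p\|^2,\qquad J=I,\qquad G=\sigma.$$

A sample adds $\frac{\sigma_g}{\sqrt2}\langle\zeta,p+u'\rangle$ to the function. The problem is therefore additive, with noise of norm $\sigma_g$. The averaged noise in each of the two blocks is the sequence $e_t$ of Appendix A.1, with $(\rho,\theta)=(\sigma,\alpha)$. We work on the event (7).

*Variance.* The $u'$-block of $D_t$ is $-e_t$, so $\|D_t\|\ge\sigma\sqrt{\alpha/8}$. Let $\alpha_\star\le\frac12$ be a small absolute constant. If $\alpha\ge\alpha_\star$ or $t\le2m$, this bound or (6) gives $\|D_t\|\ge c\sigma$. It remains to prove $|\pi_t|\ge cL\sigma/(M\alpha^{3/2})$ when $\alpha<\alpha_\star$ and $t>2m$.

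*The base run is confined.* By (5), $g_t=hp_t+e_t$, and $H_t=hI$. The model is strictly convex. With $r_t=\|s_t\|$, its minimizer satisfies $(h+Mr_t/2)s_t=-g_t$. Hence $hp_{t+1}$ is a convex combination of $hp_t$ and $-e_t$. It follows that $h\|p_t\|\le2\sigma$ and $\|g_t\|\le4\sigma$, and so

$$\|p_t\|\le2\ell\alpha^{-3/2},\qquad r_t\le\sqrt{8\sigma/M}=\sqrt8\,\ell\alpha^{-1/4}.$$

The sum of the last two terms of (8) therefore satisfies

$$\big|\big\langle\tfrac12(p_t+p_{t+1})-\mathsf B_t[p],\,s_t\big\rangle\big|\le12\,\ell^2\alpha^{-7/4}.\tag{10}$$

*The base run keeps moving.* Let $\bar r$ be the root mean square of $r_{t-2m},\dots,r_{t-1}$. For $t-2m\le j<t-m$, (7) gives

$$M\ell^2/4=\sqrt\alpha\,\sigma/4\le\|e_{j+m}-e_j\|\le\|g_j\|+\|g_{j+m}\|+2mh\bar r.$$

Average over these $m$ values of $j$, and use $\|g_i\|=hr_i+Mr_i^2/2$. Since $2\alpha(1+m)\le4$,

$$M\ell^2/4\le M\bar r^2+2(1+m)h\bar r\le M\bar r^2+4M\ell\bar r.$$

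Thus $\bar r\ge\ell/17$. The first term of (8) then has absolute value at least

$$\frac1{2\alpha}\cdot\frac1{64}\cdot2m\bar r^2\ge\frac{\ell^2\alpha^{-2}}{64\cdot17^2}.$$

For small enough $\alpha_\star$, this is at least twice the bound in (10). Hence $|\pi_t|\ge c\kappa\ell^2/\alpha^2=c\kappa\sigma/(M\alpha^{3/2})$, as required. ∎

### B.2 Proof of Lemma 3.2

Assume $\tau>0$. Let $p=(v,w)\in\mathbb R\times\mathbb R^k$ and $u\in\mathbb R^2$. For $P,\eta>0$ chosen below, take

$$f^\circ(p)=-\eta P\,S(v/P),\qquad J=\operatorname{diag}(1,-I_k),\qquad G=L\tau^2/\bar M^2.$$

Gradients are exact. The error of one Hessian sample is $\frac{\sigma_h}{\sqrt2}(a\zeta^\top+\zeta a^\top)$. Here $\zeta$ lies in the $w$-space, and $a$ is the sum of the basis vectors for $v$ and $u_2$. This error is centered and has norm $\sigma_h$. Its $\mathsf B_t$-average is $ae_t^\top+e_ta^\top$, where $e_t$ has parameters $(\rho,\theta)=(\tau,\beta)$.

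*The base run.* As long as all iterates and query points have $v\in[0,P/2]$, the base model is

$$-\eta s^v+s^v\langle e_t,s^w\rangle+\tfrac M6\|s\|^3.$$

For $\lambda>\|e_t\|$, the linear system in (2) has the solution

$$s^v=\frac{\eta\lambda}{\lambda^2-\|e_t\|^2}>0,\qquad s^w=-\frac{s^v}{\lambda}e_t .$$

Its norm tends to $\infty$ as $\lambda\downarrow\|e_t\|$ and to $0$ as $\lambda\to\infty$. So some such $\lambda$ equals $M\|s\|/2$, and this gives the unique minimizer. Moreover, $s^v\ge\|s\|/\sqrt2=\sqrt2\lambda/M$, whence $\lambda^2-\|e_t\|^2\le\eta M/\sqrt2$.

The steps are thus bounded uniformly over $\eta\le1$. Fix $P$ so large that the condition $v\in[0,P/2]$ holds up to time $T$. Then let $\eta\to0$. The function $f^\circ$ eventually satisfies the hypotheses of Lemma A.2, and

$$s_t\to\tfrac{\sqrt2}{M}\big(\|e_t\|,-e_t\big).$$

In particular $Q(s_t)\to0$, which removes the dependence on $\alpha$ from (8). By (8) and (9), the two coordinates of $D_t$ converge to

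$$\frac{2\kappa}{M^2}\sum_{j<t}(1-\beta)^{t-j}\big(\|e_j\|\|e_t\|-\langle e_j,e_t\rangle\big)\qquad\text{and}\qquad\frac{\sqrt2}{M}\|e_t\|^2.\tag{11}$$

*Bounding the limit.* Work on the event (7). If $\beta\ge\frac12$ or $t\le2m$, then (6) shows that the second coordinate is at least $c\tau^2/M\ge cL\tau^2/\bar M^2$.

Otherwise, consider the first coordinate, whose summands are nonnegative. For $m\le t-j\le2m$, the inequality $1-\cos\vartheta\ge\frac12\sin^2\vartheta$ and (7) give

$$\|e_j\|\|e_t\|-\langle e_j,e_t\rangle\ge\frac{\|e_j\|}{2\|e_t\|}\operatorname{dist}(e_t,\mathbb Re_j)^2\ge\frac18\cdot\frac{\beta\tau^2}{16}.$$

There are at least $1/\beta$ such indices, each with weight at least $\frac1{64}$. The first coordinate is therefore at least $c\kappa\tau^2/M^2$.

Since there are finitely many paths and times, a small enough $\eta$ preserves these bounds up to a factor of two. Lemma A.2 finishes the proof. ∎

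### B.3 Proof of Lemma 3.3

On $\mathbb R^k\times\mathbb R$, take

$$f_\zeta(w,z)=\frac{8\gamma^3}{L^2}\cos\frac{Lz}{2\gamma}+\frac{\sigma_g}{\sqrt2}\langle\zeta,w\rangle .$$

The mean has $L$-Lipschitz Hessian and initial gap $16\gamma^3/L^2\le F_0$. Let $e_t$ have parameters $(\rho,\theta)=(\sigma,\alpha)$, and work on the event (7).

If $z_0=\dots=z_t=0$, then $g_t=(e_t,0)$ and $H_t=\operatorname{diag}(0,-2\gamma)$. Put $\lambda=\sqrt{M\|e_t\|/2}$. Then

$$\lambda^2\ge M\sqrt\alpha\,\sigma/(2\sqrt8)>4\gamma^2.$$

By (2), the unique step is $(-e_t/\lambda,0)$. Hence $z_{t+1}=0$, and the claim follows by induction. ∎

### B.4 Proof of Lemma 3.4

Put $T_0=\lfloor c_3F_0\sqrt{\bar M}\varepsilon^{-3/2}\rfloor$, $r^2=2C_0\varepsilon/\bar M$ and $\eta=Mr^2/2\le C_0\varepsilon$. Let $f^\circ(p)=-\eta P\,S(p/P)$ on $\mathbb R$, where

$$P=6T_0r\ \text{ if }\ 1/\alpha\le2T_0,\qquad P=\frac{r/\alpha}{\lfloor1/(2\alpha T_0)\rfloor}\ \text{ otherwise}.$$

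In both cases $2T_0r\le P\le6T_0r$. The gap of $f^\circ$ is at most $C\eta T_0r$, which is at most $F_0/2$ for small $c_3$. Its third derivative is bounded by $C\eta/P^2\le CM/T_0^2$. This is at most $L/2$ when the constant in the hypothesis is large enough.

For $1\le t\le T_0$, the points $tr$ and $(t-1)r+r/\alpha$ lie in $[0,P/2]$ modulo $P$. By induction, the base run has $g_t=-\eta$, $H_t=0$, the unique step $s_t=r$, and $p_t=tr$.

If $M\ge L$, then $\eta=C_0\varepsilon>\varepsilon$, so $f^\circ$ itself proves the lemma.

If $M<L$, then $\kappa r^2=\varepsilon$. Apply Lemma A.2 with horizon $T_0$, the sine profile, $R=r$ and $G=2\varepsilon$. Here $\phi(p_t)=0$, $\phi'(p_t)=2\pi\kappa r$ and $|\phi|\le\kappa r^2$. Thus $\|D_t\|\ge(2\pi-1)\varepsilon>2\varepsilon$. ∎

### B.5 Proof of Theorem 3.5

Suppose $z_0=\dots=z_t=0$. Then $g_t=(g_t^w,0)$ and $H_t=\operatorname{diag}(1,1,-1)$. Let $\lambda\ge0$ solve $\lambda(1+\lambda)=M_t\|g_t^w\|/2$. If $\|g_t^w\|>4/M_t$, then $\lambda>1$. By (2), the unique step is then $(-g_t^w/(1+\lambda),0)$.

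Conditionally on the past, $g_t^w$ is a fixed vector plus $\alpha_t\xi_t$. Its density is at most $1/(\pi\alpha_t^2)$. Hence the conditional probability that $\|g_t^w\|\le4/M_t$ is at most $16/(M_t\alpha_t)^2$. Summing over $t$ proves the bound.

For the parameters of CDJ, (3) shows that the gradient at a uniformly drawn iterate tends to zero in probability. On the plane $z=0$, the gradient equals $(w,0)$. The iterate therefore tends to the origin in probability. ∎

### B.6 Proofs of Theorem 3.6, Corollary 3.7 and Theorem 3.8

Suppose $\varepsilon<c_1\sigma$ and the floor of Lemma 3.1 is at most $\varepsilon$. With $a=\varepsilon/(c_1\sigma)<1$, we then have $\sqrt\alpha\le a$ and $L/(M\alpha^{3/2})\le a$. Therefore

$$M\ge c_1^4\,\frac{L\sigma^4}{\varepsilon^4},\qquad M\sqrt\alpha\,\sigma\ge c_1^3\,\frac{L\sigma^4}{\varepsilon^3}.\tag{12}$$

**Theorem 3.6, part 1.** The condition $b_g\le cb^\star$ gives $\sigma^2\ge\gamma\varepsilon^{3/2}/(2c\sqrt L)\ge\varepsilon^2/(2c)$. For small $c$, this implies $\varepsilon<c_1\sigma$. If the floor of Lemma 3.1 exceeds $\varepsilon$, use that problem. Otherwise, (12) gives

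$$M\sqrt\alpha\,\sigma\ge c_1^3\gamma^2/(4c^2)\ge23\gamma^2,$$

and Lemma 3.3 applies.

**Theorem 3.6, part 2.** Take $M=100\gamma^2/\varepsilon$, $\alpha=\sqrt{L\varepsilon}/\gamma$ and $\beta=1$. The conditions of (3) hold, and $\alpha\sigma_g^2/b_g\le\varepsilon^2/C$. For large $C$ and $T$, the right side of (3) is at most $10^{-4}\varepsilon^{3/2}$. By Markov's inequality, the output has $\mu_M\le10^{-3}\varepsilon^{3/2}$ with probability at least $0.9$. On that event, $\|\nabla f\|\le\varepsilon$ and $-\lambda_{\min}\le\sqrt{M\varepsilon}/10=\gamma$. ∎

**Corollary 3.7.** Apply part 1 with $\varepsilon=\sigma_g\sqrt{c/b_g}$ and $\gamma=\sqrt{L\varepsilon}$. For small $c$, the hypothesis on $F_0$ implies $16\gamma^3\le L^2F_0$. Any point that is not $(\varepsilon,\gamma)$-stationary has $\mu_L>\varepsilon^{3/2}$. ∎

**Theorem 3.8.** If the floor of Lemma 3.1 or of Lemma 3.2 exceeds $\varepsilon$, we are done. Otherwise, Lemma 3.2 gives $\bar M\ge\tau\sqrt{c_2L/\varepsilon}$. Also $\bar M\ge c_1^4L\sigma^4/\varepsilon^4$: this follows from (12) if $\varepsilon<c_1\sigma$, and from $\bar M\ge L$ if not. Hence

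$$\sqrt{\bar M}\ge c\big(L^{1/2}+L^{1/4}\tau^{1/2}\varepsilon^{-1/4}+L^{1/2}\sigma^2\varepsilon^{-2}\big),$$

and Lemma 3.4 gives the claim. Lemma 3.2 is needed only for the middle term. ∎

## Appendix C. Proof of Theorem 3.9

Put $q=1-\alpha$, $r_t=\|s_t\|$, $a_t=g_t-\nabla f(x_t)$ and $\Sigma_t=H_t-\nabla^2f(x_t)$. Define

$$\Psi_t=f(x_t)+\Omega_t(s_t),\qquad Z_t=\frac{\|a_t\|^{3/2}}{\sqrt M}+\frac{\|\Sigma_t\|^3}{M^2}.$$

All expectations below are finite. Indeed, (2) gives $r_t\le C(\sqrt{\|g_t\|/M}+\|H_t\|/M)$. The gradient and Hessian grow at most quadratically and linearly, so by induction the iterates have finite fourth moments.

**One step.** Write $s=s_t$, $r=r_t$, $\varphi_1=\langle\nabla f(x_t),s\rangle$ and $\varphi_2=\langle\nabla^2f(x_t)s,s\rangle$. Let $\mathbb E_t$ condition on the samples up to time $t$. We test the next model at the part of the step not yet taken:

$$\Psi_{t+1}\le f(x_{t+1})+\Omega_{t+1}(qs).$$

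Since $x_{t+1}=x_t+\alpha s$ and $y_{t+1}=x_t+s$, unbiasedness and the Lipschitz Hessian give

$$\begin{aligned}
f(x_{t+1})-f(x_t)&\le\alpha\varphi_1+\tfrac{\alpha^2}2\varphi_2+\tfrac{\alpha}6Lr^3,\\
q\,\mathbb E_t\langle g_{t+1},s\rangle&\le q\varphi_1+q\alpha\varphi_2+q^2\langle a_t,s\rangle+\tfrac\alpha2Lr^3,\\
\tfrac{q^2}2\,\mathbb E_t\langle H_{t+1}s,s\rangle&\le\tfrac{q^2}2\varphi_2+\tfrac{q^3}2\langle\Sigma_ts,s\rangle+\tfrac\alpha2Lr^3 .
\end{aligned}$$

Add these three inequalities and the term $\frac M6q^3r^3$, and subtract $\Omega_t(s)$. Because $\alpha+q=1$, both $\varphi_1$ and $\varphi_2$ cancel. For $M\ge14L$, Young's inequality then yields

$$\mathbb E_t\Psi_{t+1}-\Psi_t\le\alpha\Big(-\frac{M-7L}6r^3+2\|a_t\|r+\frac32\|\Sigma_t\|r^2\Big)\le\alpha\Big(-\frac M{24}r^3+CZ_t\Big).$$

At the start, $\Psi_0\le f(x_0)$. At the end, Taylor's bound and Young's inequality give

$$\Psi_T\ge f(x_T+s_T)+\tfrac{M-L}6r_T^3-\|a_T\|r_T-\tfrac12\|\Sigma_T\|r_T^2\ge\inf f-CZ_T.$$

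Set $\mathcal R=\alpha\sum_{t<T}\mathbb E[Mr_t^3]$ and $\mathcal Z=\mathbb EZ_T+\alpha\sum_{t<T}\mathbb EZ_t$. Telescoping gives

$$\mathcal R\le24F_0+C\mathcal Z.\tag{13}$$

**Estimation errors.** Let $n_t$ and $N_t$ be the gradient and Hessian sample errors. From (1),

$$\begin{aligned}
a_{t+1}&=qa_t+\alpha n_{t+1}+\big[q\nabla f(x_t)+\alpha\nabla f(y_{t+1})-\nabla f(x_{t+1})\big],\\
\Sigma_{t+1}&=q\Sigma_t+\alpha N_{t+1}+q\big[\nabla^2f(x_t)-\nabla^2f(x_{t+1})\big].
\end{aligned}$$

Expand the first bracket around $x_{t+1}=qx_t+\alpha y_{t+1}$. The linear terms cancel, so its norm is at most $\alpha Lr_t^2/2$. The second bracket has norm at most $\alpha Lr_t$. Unrolling the recursions and using Jensen's inequality, we obtain

$$Z_t\le CW_t+C\Big(\frac LM\Big)^{3/2}\sum_{j<t}\alpha q^{t-1-j}Mr_j^3,\qquad W_t:=\frac{\|\mathsf A_t[n]\|^{3/2}}{\sqrt M}+\frac{\|\mathsf A_t[N]\|^3}{M^2}.$$

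With $\mathcal W=\mathbb EW_T+\alpha\sum_{t<T}\mathbb EW_t$, it follows that $\mathcal Z\le C\mathcal W+C(L/M)^{3/2}\mathcal R$. The constants so far do not depend on $C_\star=M/L$. For large enough $C_\star$, combining this with (13) gives

$$\mathcal R+\mathcal Z\le C(F_0+\mathcal W).\tag{14}$$

**Noise terms.** The squared weights in $\mathsf A_t$ sum to at most $v_t:=q^{2t}+\alpha$. Since the errors are martingale differences, $\mathbb E\|\mathsf A_t[n]\|^2\le v_t\sigma_g^2$. The matrix Azuma inequality (Tropp, 2012, Theorem 7.1) gives

$$\Pr(\|\mathsf A_t[N]\|\ge u)\le2d\exp\big(-u^2/(8v_t\sigma_h^2)\big).$$

Integrating this tail bound yields $\mathbb E\|\mathsf A_t[N]\|^3\le Cv_t^{3/2}\tilde\sigma_h^3$. Since $\alpha\sum_tq^t\le1$,

$$\sqrt M\,\mathcal W\le C\Big(\sigma_g^{3/2}+\frac{\tilde\sigma_h^3}{M^{3/2}}\Big)+C\alpha T\Big(\alpha^{3/4}\sigma_g^{3/2}+\frac{\alpha^{3/2}\tilde\sigma_h^3}{M^{3/2}}\Big).\tag{15}$$

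**Stationarity.** By (2) and the Lipschitz Hessian,

$$\|\nabla f(y_{t+1})\|\le\tfrac{M+L}2r_t^2+\|a_t\|+\|\Sigma_t\|r_t,\qquad-\lambda_{\min}(\nabla^2f(y_{t+1}))\le\big(\tfrac M2+L\big)r_t+\|\Sigma_t\|.$$

Since $M=C_\star L$, these imply $\mu_L(y_{t+1})\le C\sqrt M(Mr_t^3+Z_t)$. Hence

$$\frac1T\sum_{t=1}^T\mathbb E\mu_L(y_t)\le\frac{C\sqrt M(\mathcal R+\mathcal Z)}{\alpha T}.$$

Substituting (14) and (15) proves the theorem. ∎
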